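\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\MI}{\mathsf I}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Lag}{\mathsf L}

\begin{document}
\begin{center}
{\Large\textbf{Universal Approximation in Law by Stationary and\\ Invertible Bilinear Time Series Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Bilinear models are often motivated by their ability to approximate arbitrary nonlinear dynamics. The theorems behind this claim concern continuous-time state-space systems, and the pathwise claim is false for the scalar model of time series analysis. We prove that it is true in law. For any error distribution with mean zero and finite positive variance, fixed up to scale, the stationary and invertible bilinear processes are dense among all real strictly stationary processes in the sense of finite-dimensional distributions. If the errors and the $n$ observations have densities, the approximation holds in total variation, so that no test of bilinearity of unspecified order has power above its level. For a finite-variance function of an i.i.d.\ sequence, order $O(n)$ suffices to reproduce the law of $n$ observations with a given mean squared error per observation. Among causal subdiagonal models with finite variance, whose errors have finite differential entropy, we show that linear order is also necessary for an open dense set of such targets.

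\section{Introduction}
A bilinear time series of order $p$ is a solution of
\begin{equation}\label{model}
Y_t=\mu+\sum_{i=1}^p\phi_iY_{t-i}+\sum_{j=1}^p\psi_j\varepsilon_{t-j}+\sum_{i=1}^p\sum_{j=1}^pb_{ij}Y_{t-i}\varepsilon_{t-j}+\varepsilon_t,
\end{equation}
with i.i.d.\ centered errors $\varepsilon_t$. The model is called subdiagonal if $b_{ij}=0$ for $i<j$. Its study goes back to Granger and Andersen (1978), Subba Rao (1981) and Pham and Tran (1981). Stationarity, invertibility and estimation all turned out to be hard. The usual reason for accepting these difficulties is that bilinear systems can approximate any well-behaved Volterra series on a finite time interval; see, for example, Priestley (1988).

That statement comes from control theory (Brockett, 1976; Sussmann, 1976; see also Boyd and Chua, 1985). It concerns systems in continuous time with a hidden state vector, and it does not apply to (\ref{model}). Indeed, a causal solution $Y_t$ of (\ref{model}) is a polynomial of degree at most two in $\varepsilon_{t-1}$, whatever the order. With normal errors it therefore cannot approach $\varepsilon_t+\varepsilon_{t-1}^3$ in mean square. The limitations of discrete-time bilinear equations are known in system identification (Chen and Billings, 1989). Universality theorems in discrete time use larger classes, in which a hidden state is driven by nonlinear functions of the input or is read out nonlinearly; see Sontag (1979), Grigoryeva and Ortega (2018) and Gonon and Ortega (2020).

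In time series analysis, however, the errors are not observed, and only the law of $\{Y_t\}$ matters. Bilinear processes can resemble processes of quite different origin. Weiss (1986) and Bera and Higgins (1997) studied the problem of telling them from ARCH processes. Ling, Peng and Zhu (2015) turned this resemblance into a method of inference. They observed that
\begin{equation}\label{lpz}
Y_t=\mu+\phi Y_{t-2}+bY_{t-2}\varepsilon_{t-1}+\varepsilon_t
\end{equation}
has the two-step conditional mean and variance of a GARCH-type model, and they obtained an asymptotically normal estimator from the corresponding quasi-likelihood. Their work leads one to ask how far the resemblance goes. Which laws can (\ref{model}) reproduce on a window of $n$ observations? Can it do so while remaining stationary and invertible? How large must the order be?

The closest result that we know is for linear processes. Bickel and B\"uhlmann (1996, 1997) determined their closure in the Mallows and total variation senses and drew consequences for testing. That closure is surprisingly large when the error distribution varies freely. With normal errors it contains only Gaussian processes. We are not aware of a corresponding result for (\ref{model}).

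We show that the closure of the stationary and invertible bilinear processes contains every stationary process, even if the errors are required to be normal. We then show that, for a typical finite-variance function of an i.i.d.\ sequence, the least order of a causal finite-variance subdiagonal approximation grows linearly in $n$, provided that the errors have finite differential entropy. Thus, for these models, the restriction to a finite time interval cannot be removed. The results are stated in Section 2 and illustrated in Section 3. Section 4 lists what remains open, and Section 5 contains the proofs.

\section{Approximation and Order Results}
Fix a distribution $F$ with mean zero and variance one. Let $\{e_t\}$ be i.i.d.\ with law $F$, let $\mathcal F_t=\sigma(e_s:s\le t)$, and put $\varepsilon_t=\sigma e_t$, where $\sigma>0$ is a parameter. Denote by $\mathcal B_p$ the class of processes $Y_t=f(e_t,e_{t-1},\ldots)$ with finite variance that solve a subdiagonal model (\ref{model}) of order at most $p$. These processes are strictly stationary and ergodic. Let $\mathcal R_p\subset\mathcal B_p$ consist of those whose model has $b_{ij}=0$ for $i\le j$, as in (\ref{lpz}), and almost surely has the following two properties.
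\begin{itemize}
\item[(S)] \emph{Stability.} If $Y'_t$, $t\ge1$, is generated by (\ref{model}) with the same errors and arbitrary initial values, then $Y'_t-Y_t\to0$.
\item[(I)] \emph{Invertibility.} If residuals $\hat\varepsilon_t$, $t\ge1$, are computed recursively from (\ref{model}), using the observations and arbitrary initial residuals, then $\hat\varepsilon_t-\varepsilon_t\to0$ exponentially fast.
\end{itemize}
By (S), no other solution is jointly stationary with the errors. Put $\mathcal R=\bigcup_p\mathcal R_p$.

For real processes $X$ and $Y$, let ${\rm TV}_n(X,Y)$ be the total variation distance between the laws of $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$. Let
\[
d_n(X,Y)=\inf\Big\{\frac1n\sum_{t=1}^nE(X_t-Y_t)^2\Big\}^{1/2}
\]
be the normalized Mallows distance, where the infimum is over all couplings of these two laws.

\begin{theorem}
Let $X$ be any real strictly stationary process.

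(a) There are $Y^{(k)}\in\mathcal R$ whose finite-dimensional distributions converge to those of $X$. If $EX_0^2<\infty$, they can be chosen so that $d_n(X,Y^{(k)})\to0$ for every $n$.

(b) If $F$ and the law of $(X_1,\ldots,X_n)$ have Lebesgue densities, then $\inf_{Y\in\mathcal R}{\rm TV}_n(X,Y)=0$.
\end{theorem}

\begin{remark}
Under the conditions of (b), every test $\varphi:\mathbb R^n\to[0,1]$ satisfies
\[
E\varphi(X_1,\ldots,X_n)\le\sup_{Y\in\mathcal R}E\varphi(Y_1,\ldots,Y_n).
\]
Consider the hypothesis that the data follow a stationary and invertible bilinear model of some order with normal errors. At any sample size, no test of it has power above its level against any stationary alternative with a density.
\end{remark}

\begin{remark}
Theorem 1 is a statement about laws. The one-step forecast computed from the residuals of (\ref{model}) is at most quadratic in the latest observation, so such forecasts are not universal. The models that we construct have high order and autoregressive roots close to the unit circle.
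\end{remark}

We turn to the order. Call $X$ a Bernoulli shift if it has the law of $f(\ldots,\zeta_{t-1},\zeta_t,\zeta_{t+1},\ldots)$ for a measurable $f$ and an i.i.d.\ real sequence $\{\zeta_t\}$.

\begin{theorem}
Let $X$ be a Bernoulli shift with $EX_0^2<\infty$. For every $\eta>0$ there is $C<\infty$ such that, for every $n\ge1$, some $Y\in\mathcal R_{Cn}$ satisfies $d_n(X,Y)\le\eta$.
\end{theorem}

One might hope for an order that does not depend on $n$, as when a Gaussian linear process is approximated by moving averages. The obstruction is entropy. Let $\Ent$ denote Shannon entropy. The Kolmogorov--Sinai entropy of $X$ is
\[
h(X)=\sup_q\lim_{n\to\infty}\frac1n\Ent\{q(X_1),\ldots,q(X_n)\},
\]
where $q$ ranges over Borel functions with finitely many values. Call $X$ linearly nondeterministic if the best affine predictor of $X_0$ from $X_{-1},X_{-2},\ldots$ has positive mean squared error.

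\begin{theorem}
Assume that $F$ has a density with finite differential entropy. Let $X$ be strictly stationary and linearly nondeterministic, with $EX_0^2<\infty$ and $0<h(X)<\infty$. Then there is $c>0$ such that, for all large $n$,
\[
d_n(X,Y)\ge c\quad\text{for every }Y\in\mathcal B_{cn}.
\]
\end{theorem}

\begin{remark}
The assumption on $F$ holds for every bounded density. The approximating models need not be invertible, their coefficients are unrestricted, and $\sigma$ may tend to zero with $n$. Put $d_\infty=\sup_nd_n$, the mean square version of Ornstein's distance (Gray, Neuhoff and Shields, 1975). For such $F$, every linearly nondeterministic $d_\infty$-limit of processes in $\bigcup_p\mathcal B_p$ has entropy zero or infinity. This is a bilinear counterpart of the classical dichotomy for Gaussian processes (Pinsker, 1964).
\end{remark}

Let $p_n(X,\eta)$ be the least $p$ for which some $Y\in\mathcal B_p$ has $d_n(X,Y)\le\eta$.

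\begin{theorem}
Assume that $F$ has a density with finite differential entropy. The finite-variance Bernoulli shifts contain a $d_\infty$-open and dense set of processes $X$ such that, for all sufficiently small $\eta>0$,
\[
0<\liminf_{n\to\infty}\frac{p_n(X,\eta)}n\le\limsup_{n\to\infty}\frac{p_n(X,\eta)}n<\infty .
\]
This set contains processes $X_t=f(\zeta_t,\ldots,\zeta_{t-q})$ with $f$ a polynomial and $\zeta_t$ i.i.d.\ normal.
\end{theorem}

\section{Examples}
Take $F=N(0,1)$. A strictly stationary GARCH process with normal innovations has finite-dimensional densities, so Theorem 1(b) applies even if its variance is infinite. Whereas (\ref{lpz}) matches two conditional moments of a GARCH-type model, bilinear models of higher order match the whole law of a GARCH sample as closely as desired.

A stationary, irreducible and aperiodic Markov chain on a finite set of at least two real numbers is a Bernoulli shift with finite positive entropy. It is linearly nondeterministic, because a finite-valued process that is determined by its past has entropy zero. By Theorems 2 and 3, $p_n(X,\eta)$ is of exact order $n$ for small $\eta$. This includes coin tossing.

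The logistic process $X_t=4X_{t-1}(1-X_{t-1})$ with the arcsine law is uncorrelated and has entropy $\ln2$. It can be approximated on every finite horizon by Theorem 1(a). By Theorem 3, order $o(n)$ does not suffice within the classes $\mathcal B_p$.

Finally, $X_t=e_t$ belongs to $\mathcal B_0$. With normal $F$, this shows that the condition $h(X)<\infty$ cannot be dropped from Theorem 3. With a two-point $F$, it shows that the condition on $F$ cannot be dropped either.

\section{Conclusions}
Stationary and invertible bilinear models, with any prescribed finite-variance error shape, approximate every stationary law on every finite horizon. When the errors and the data have densities, a specification test therefore needs a further restriction, such as a bound on the order. For finite-variance Bernoulli shifts an order proportional to the horizon suffices in the Mallows distance. Our matching lower bound is restricted to causal subdiagonal models with finite variance and a fixed error shape of finite differential entropy. We do not know whether it holds when terms with $i<j$ are allowed. We also do not know the least order needed for approximation in total variation.

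\section{Proofs}
The construction has three stages. The target is first approximated by a polynomial in Gaussian sinusoids. The monomials are then generated by a slowly varying bilinear state-space system whose coordinates oscillate at distinct frequencies. Because the frequencies are distinct, the state can be estimated linearly from past outputs, and substituting this estimate gives a scalar equation (\ref{model}).

Several ingredients are classical: independent blocking (Shields, 1996), the off-diagonal sums of It\^o (1951), which underlie the frequency-domain theory of bilinear models in Terdik (1999), and observers and averaging from control theory. Standard facts on entropy are in Cover and Thomas (2006).

For a stationary $X$, let $X^{[L]}$ be the concatenation of independent copies of $(X_1,\ldots,X_L)$, shifted by an independent uniform element of $\{0,\ldots,L-1\}$.

\begin{lemma}
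If $EX_0^2<\infty$, then $d_n(X,X^{[L]})\to0$ as $L\to\infty$ for every $n$. For a Bernoulli shift the convergence is uniform in $n$.
\end{lemma}

\begin{proof}
Condition on the shift. With probability at least $1-n/L$, the times $1,\ldots,n$ lie in one block, so $d_n^2\le4nEX_0^2/L$.

Suppose that $X_t=f(\zeta_{t-q},\ldots,\zeta_{t+q})$. Compute each block from the original $\zeta_t$ inside it and from fresh copies outside it. This gives $X^{[L]}$ and changes at most $2q$ entries in each block, so $d_n^2\le8qEX_0^2/L$. A general Bernoulli shift is an $L^2$-limit of such processes $X'$. Both $d_n(X,X')$ and $d_n(X^{[L]},X'^{[L]})$ are at most $\{E(X_0-X_0')^2\}^{1/2}$, which completes the proof.
\end{proof}

For $z\in\mathbb C^J$ and $\alpha\in\{-1,0,1\}^J$, write $z^\alpha=\prod_{\alpha_j=1}z_j\prod_{\alpha_j=-1}\bar z_j$ and $|\alpha|=\sum_j|\alpha_j|$. Let $\gamma$ and $\gamma_{jk}$ be independent standard circular complex normal variables.

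\begin{lemma}
Let $EX_0^2<\infty$, $L\ge1$ and $\eta>0$. There are integers $J$ and $P$ with the following property. For every $n$ there are an integer $N\le n+3P$ and numbers $a_{jk}\ge0$, $\nu_j\in\mathbb R$ and $c_\alpha=\overline{c_{-\alpha}}$ such that, with
\begin{equation}\label{G}
\xi_{jt}=\sum_{k=0}^{N-1}a_{jk}\gamma_{jk}e^{\ii(2\pi k/N+\nu_j)t},\qquad G_t=\sum_\alpha c_\alpha(\xi_{1t},\ldots,\xi_{Jt})^\alpha,
\end{equation}

(a) $d_n(G,X^{[L]})\le\eta$;

(b) the $3^JN$ numbers $e^{\ii(2\pi k/N+\alpha^\top\nu)}$, $0\le k<N$, $\alpha\in\{-1,0,1\}^J$, are distinct;

(c) $c_\alpha\ne0$ for $\alpha\ne0$, and $c_\alpha>0$ for $|\alpha|=1$.
\end{lemma}

\begin{proof}
Choose a Borel map $f=(f_0,\ldots,f_{L-1}):\mathbb C\to\mathbb R^L$ such that $f(\gamma)$ has the law of $(X_1,\ldots,X_L)$. Approximating $f$ in $L^2$ by Lipschitz maps, we find an integer $R$ such that $E|f(\gamma)-f(\gamma')|^2\le\eta^2/16$ whenever $\gamma'$ is standard complex normal and $E|\gamma-\gamma'|^2\le2/R$. Put $P=RL$, and let $N$ be a multiple of $P$ in $[n+2P,n+3P]$.

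Let $w_{rt}$, $1\le r\le R$, $0\le t<N$, be independent standard complex normal variables, independent of $\gamma$ and extended $N$-periodically in $t$. Define
\[
\chi_{0t}=\gamma e^{2\pi\ii t/P},\qquad \chi_{rt}=P^{-1/2}\sum_{u=0}^{P-1}w_{r,t+u},\quad1\le r\le R .
\]
By the discrete Fourier transform, each of these independent processes has the form of $\xi_{jt}$ in (\ref{G}) with $\nu_j=0$. For each $t$, the vector $\chi_t=(\chi_{0t},\ldots,\chi_{Rt})$ is standard normal in $\mathbb C^{R+1}$.

Taking arguments in $[0,2\pi)$, write $\lfloor P\arg(\chi_{0t})/(2\pi)\rfloor=(r_t-1)L+l_t$ with $0\le l_t<L$. This integer is uniformly distributed and increases by one modulo $P$ at each step. Set $H(\chi_t)=f_{l_t}(\chi_{r_t,t})$. The square integrable function $H$ does not depend on $n$.

Compare $H(\chi_t)$ with $f_{l_t}(\chi_{r_t,t-l_t})$. By the choice of $R$, their $L^2$-distance is at most $\eta/4$. Given $\gamma$, the second process evaluates $f$ at a single normal variable in each block of length $L$. These variables are independent over the blocks that meet $[1,n]$. Indeed, two blocks with the same $r$ start at least $P$ apart, and all the $w_{rt}$ involved have times in an interval of length at most $n+2P\le N$. The second process therefore has the law of $X^{[L]}$ on $[1,n]$.

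Next write $\chi_t=M^{-1/2}\sum_{m=1}^M\chi_t^{(m)}$ with independent copies $\chi^{(m)}$ of $\chi$. For a real-valued, real-linear form $u$ on $\mathbb C^{R+1}$ and $s^2=Eu(\chi_t)^2$, direct calculation gives
\[
E\Big[e^{u(\chi_t)-s^2/2}-\prod_{m=1}^M\{1+M^{-1/2}u(\chi_t^{(m)})\}\Big]^2=e^{s^2}-(1+s^2/M)^M\to0 .
\]
The exponentials span a dense subspace of the Gaussian $L^2$-space. The products are linear combinations of monomials $z^\alpha$ in the $J=(R+1)M$ coordinates of the $\chi_t^{(m)}$. Thus, for an $M$ not depending on $n$, the variable $H(\chi_t)$ is within $\eta/4$ in $L^2$ of a real variable $G_t$ of the form (\ref{G}) with $\nu=0$.

A small perturbation makes every $c_\alpha$ nonzero. Multiplying a process $\xi_j$ by a constant of modulus one does not change its law, so we may also arrange the second part of (c). Finally, take $\nu_j=3^j\tau$. The numbers $\sum_j3^j\alpha_j$ are distinct, so (a) and (b) hold for all sufficiently small $\tau>0$.
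\end{proof}

We now fix $n$ and the objects in Lemma 2. Let $\Omega$ be the set of numbers in Lemma 2(b) with $\alpha\ne0$, and put $d=|\Omega|$. This set is closed under conjugation and does not contain $1$. Each $\lambda\in\Omega$ determines its $\alpha$, and we write $\ell(\lambda)=|\alpha|$ and $c_\lambda=c_\alpha$. For $0<\delta<1$ put
\[
\rho=(1+\delta^2)^{-1/2},\qquad A_0={\rm diag}(\lambda)_{\lambda\in\Omega},\qquad A={\rm diag}(\rho^{\ell(\lambda)}\lambda)_{\lambda\in\Omega},
\]
so that $\delta^2\sum_{u\ge1}\rho^{2u}=1$. Let $\mathcal Z=\{z\in\mathbb C^\Omega:z_{\bar\lambda}=\overline{z_\lambda}\}$ and let $\one$ be the vector of ones. Then $\one^\top z$ is real for $z\in\mathcal Z$. Let $\mathcal H$ be the space of square integrable $\mathcal Z$-valued sequences of the form $v_t=f(e_{t-1},e_{t-2},\ldots)$.

\begin{lemma}
There are a vector $g\in\mathcal Z$ with nonnegative entries and a matrix $B$ with $B\mathcal Z\subset\mathcal Z$, both free of $\delta$, such that
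\begin{equation}\label{tri}
B_{\lambda\lambda'}\ne0\quad\text{implies}\quad\ell(\lambda)=\ell(\lambda')+1,\quad\lambda/\lambda'\in\Omega,\quad\ell(\lambda/\lambda')=1 .
\end{equation}
For each $\delta$ there is $Z^0\in\mathcal H$ with
\begin{equation}\label{ideal}
Z^0_{t+1}=A\{Z_t^0+\delta(BZ_t^0+g)e_t\},
\end{equation}
and $m_t^0=c_0+\one^\top A_0^{t-1}Z_1^0$ satisfies $d_n(m^0,G)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
For a triple $o=(j,k,s)$ with $s=\pm1$, put $\lambda_o=e^{\ii s(2\pi k/N+\nu_j)}$ and $a_o=a_{jk}$. Put $\gamma_o=\gamma_{jk}$ if $s=1$ and $\gamma_o=\bar\gamma_{jk}$ if $s=-1$. Let $S$ range over the nonempty sets of triples in which no $j$ occurs twice, and let $\lambda_S$, $a_S$ and $\gamma_S$ be the corresponding products over $o\in S$. Then $\lambda_S\in\Omega$, $\ell(\lambda_S)=|S|$, and
\[
G_t=c_0+\sum_Sc_{\lambda_S}a_S\lambda_S^t\gamma_S .
\]
Put $W_{\emptyset,t}=1$ and
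\[
W_{S,t}=\sum_{(u_o)}\prod_{o\in S}\delta(\rho\lambda_o)^{u_o}e_{t-u_o},\qquad Z^0_{\lambda,t}=c_\lambda\sum_{S:\lambda_S=\lambda}a_SW_{S,t},
\]
where $(u_o)_{o\in S}$ runs over tuples of distinct positive integers. Separating the tuples that contain $1$ gives
\[
W_{S,t+1}=\rho^{|S|}\lambda_S\Big(W_{S,t}+\delta e_t\sum_{o\in S}W_{S\setminus\{o\},t}\Big).
\]
This yields (\ref{ideal}) with the following coefficients. If $\ell(\lambda)=1$, then $\lambda=\lambda_o$ for a unique $o$, and $g_\lambda=c_\lambda a_o$ and $(Bz)_\lambda=0$. If $\ell(\lambda)\ge2$ and $\alpha$ belongs to $\lambda$, then
\[
g_\lambda=0,\qquad(Bz)_\lambda=\sum_{o=(j,k,s):\,s=\alpha_j}\frac{c_\lambda a_o}{c_{\lambda/\lambda_o}}z_{\lambda/\lambda_o}.
\]
The stated properties of $g$ and $B$ follow from these formulas.

Let $\delta\to0$. Put $x_{ou}=\delta(\rho\lambda_o)^ue_{1-u}$ and $P_S=\sum_{u\ge1}\prod_{o\in S}x_{ou}$. For $|z|=1$,
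\begin{equation}\label{geo}
\delta^2\sum_{u\ge1}(\rho^2z)^u\to1_{\{z=1\}} .
\end{equation}
By Lemma 2(b), (\ref{geo}) and Lindeberg's theorem, $(P_{\{o\}})_o\overset d\to(\gamma_o)_o$, and $\max_u|x_{ou}|\to0$ in probability. If $|S|=2$, then $P_S=\delta^2\sum_u(\rho^2\lambda_S)^ue_{1-u}^2\to0$ in probability, by the weighted law of large numbers and $\lambda_S\ne1$. If $|S|\ge3$, then $|P_S|\le\max_u|x_{ou}|^{|S|-2}\sum_u|x_{ou}|^2\to0$ in probability. By inclusion--exclusion, $W_{S,1}-\prod_{o\in S}P_{\{o\}}$ is a linear combination of products of variables $P_{S'}$, $S'\subset S$, each product having a factor with $|S'|\ge2$. Hence $(W_{S,1})_S\overset d\to(\gamma_S)_S$.

Moreover, with $\pi$ running over the permutations of $S$,
\[
E|W_{S,1}|^2=\sum_\pi\sum_{(u_o)}\prod_{o\in S}\delta^2(\rho^2\lambda_o\bar\lambda_{\pi(o)})^{u_o}.
\]
Allowing equal indices changes this by $O(\delta^2)$. By (\ref{geo}), it tends to $1=E|\gamma_S|^2$. Weak convergence together with convergence of second moments is convergence in the Mallows distance. Since $G$ is stationary, $d_n(m^0,G)\to0$.
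\end{proof}

We next remove the hidden state. For $T\ge d$, the Vandermonde matrix $V=(\lambda^{-i})_{1\le i\le T,\lambda\in\Omega}$ has full column rank. Put $K=(V^*V)^{-1}V^*$. Then $KV=I$. Also $K\mathbb R^T\subset\mathcal Z$, by conjugation and the uniqueness of least squares solutions. Put
\[
\theta=\sigma\{{\rm tr}(KK^*)\}^{1/2}=\sigma\{{\rm tr}(V^*V)^{-1}\}^{1/2}.
\]
Since $V^*V/T\to I$, we can make $\theta$ small either by decreasing $\sigma$ or by increasing $T$. For $0<\beta\le1$ consider the system
\begin{equation}\label{loop}
\begin{aligned}
Y_t&=c_0+\one^\top Z_t+\sigma e_t,& Z_{t+1}&=A(Z_t+\delta v_te_t),\\
\hat Z_t&=K(Y_{t-i}-c_0)_{i=1}^T,& v_t&=B\hat Z_t+g+\beta\one .
\end{aligned}
\end{equation}
The term $\beta\one$ will give invertibility.

On $\mathbb C^\Omega$ we use the norm $|z|^2=\sum_\lambda w^{2\ell(\lambda)}|z_\lambda|^2$. By (\ref{tri}), we can fix $w\in(0,1]$ so that $|Bz|\le|z|/4$. Write $\|\cdot\|$ for the associated $L^2$-norm. In Lemmas 4 and 5, constants $C$ depend only on the objects in Lemma 2, while constants in $O(\cdot)$ may depend on everything except $\delta$.

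\begin{lemma}
Fix $\beta,\sigma,T$ with $\theta\le1$. For all small $\delta$, the system (\ref{loop}) has a solution with $Z,v\in\mathcal H$, and
\begin{equation}\label{bounds}
\begin{gathered}
\|Z_t\|+\|v_t\|\le C,\qquad\|Z_t-Z_t^0\|\le C(\beta+\theta)+O(\delta),\\
\|\hat Z_t-Z_t\|\le\theta+O(\delta),\qquad\|Z_{t+i}-A_0^iZ_t\|\le C|i|\delta .
\end{gathered}
\end{equation}
The process $Y$ solves a model (\ref{model}) of order $p=d+T$ with $b_{ij}=0$ for $i\le j$, and (S) holds.
\end{lemma}

\begin{proof}
For $v\in\mathcal H$ define
\[
(\mathcal Pv)_t=\delta\sum_{u\ge1}A^uv_{t-u}e_{t-u},\qquad(\mathcal Kv)_t=K\big(\one^\top(\mathcal Pv)_{t-i}\big)_{i=1}^T .
\]
The summands are orthogonal, so $\|\mathcal Pv\|\le\|v\|$. We have $(\mathcal Pv)_{t+1}=A\{(\mathcal Pv)_t+\delta v_te_t\}$, the matrix $A-A_0$ has norm at most $C\delta^2$, and $A_0$ is an isometry. It follows that
\[
\|(\mathcal Pv)_{t+i}-A_0^i(\mathcal Pv)_t\|\le C|i|\delta\|v\|,\qquad i\in\mathbb Z .
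\]
Now $K(\one^\top A_0^{-i}z)_{i=1}^T=KVz=z$. Hence, for small $\delta$,
\begin{equation}\label{contr}
\|\mathcal Kv-\mathcal Pv\|\le O(\delta)\|v\|,\qquad\|B\mathcal Kv\|\le\|v\|/2 .
\end{equation}
The equation
\[
v_t=B(\mathcal Kv)_t+\sigma BK(e_{t-i})_{i=1}^T+g+\beta\one
\]
therefore has a solution in $\mathcal H$, and $Z=\mathcal Pv$ solves (\ref{loop}). Since $\|\sigma K(e_{t-i})_{i=1}^T\|\le\theta$, we obtain all of (\ref{bounds}) except the bound on $Z-Z^0$. For this bound put $v^0=BZ^0+g$. Then $Z^0=\mathcal Pv^0$, so $\|v^0\|\le4|g|/3$, and
\[
v-v^0=B\mathcal K(v-v^0)+B(\mathcal K-\mathcal P)v^0+\sigma BK(e_{t-i})_{i=1}^T+\beta\one .
\]
The bound follows from (\ref{contr}).

Let $\Lag$ be the backshift operator and $\Phi(x)=\det(I-xA)$. This real polynomial has degree $d$ and no zeros in the closed unit disk. Define $q_1,\ldots,q_d\in\mathcal Z$ by $\sum_jq_j^\top x^j=\delta x\Phi(x)\one^\top(I-xA)^{-1}A$. Working coordinate by coordinate, we see that
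\begin{equation}\label{elim}
z_{s+1}=A(z_s+\delta u_s)\ \text{ for }t-d\le s<t\quad\text{implies}\quad\Phi(\Lag)\one^\top z_t=\sum_{j=1}^dq_j^\top u_{t-j}.
\end{equation}
Consequently,
\begin{equation}\label{scalar}
\Phi(\Lag)(Y_t-c_0)=\sigma\Phi(\Lag)e_t+\sum_{j=1}^d(q_j^\top v_{t-j})e_{t-j}.
\end{equation}
Here $q_j^\top v_{t-j}$ is a real affine function of $Y_{t-j-1},\ldots,Y_{t-j-T}$. So (\ref{scalar}) is a model (\ref{model}) of the stated form.

For (S), the difference $y_t$ of two solutions satisfies
\[
\Phi(\Lag)y_t=\sum_{j=1}^dq_j^\top u_{t-j}e_{t-j}\quad(t\ge1),\qquad u_s=BK(y_{s-i})_{i=1}^T\quad(s\ge1-d).
\]
By linearity we may take $y_{1-p},\ldots,y_0$ nonrandom. Then each $u_s$ is $\mathcal F_{s-1}$-measurable and square integrable. Set $u_s=0$ for $s<1-d$, and put $r_t=y_t-\one^\top(\mathcal Pu)_t$. By (\ref{elim}), $\Phi(\Lag)r_t=0$ for $t\ge1$, so $\sum_tEr_t^2<\infty$.

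The proofs of $\|\mathcal Pu\|\le\|u\|$ and (\ref{contr}) apply equally to $\|u\|_{(m)}^2=\sum_{s\le m}E|u_s|^2$, with constants free of $m$. For $s\ge1-d$ we have $u_s=B(\mathcal Ku)_s+BK(r_{s-i})_{i=1}^T$. Hence $\|u\|_{(m)}\le\|u\|_{(m)}/2+C'$ with $C'$ free of $m$. Thus $\sum_tEy_t^2<\infty$, and $y_t\to0$ almost surely.
\end{proof}

\begin{lemma}
For each $\beta\in(0,1]$ there is $\theta_0\in(0,1]$ such that, whenever $\sigma$ and $T$ give $\theta\le\theta_0$, the model (\ref{scalar}) satisfies (I) for all small $\delta$.
\end{lemma}

\begin{proof}
The error $x_t=(\hat\varepsilon_t-\varepsilon_t)/\sigma$ satisfies $\sigma\Phi(\Lag)x_t+\sum_jq_j^\top v_{t-j}x_{t-j}=0$ for $t\ge1$. Define $z_{t+1}=A(z_t+\delta v_tx_t)$ for $t\ge1-d$. The diagonal entries of $A$ are distinct, so $z_{1-d}$ can be chosen to make $\one^\top z_t+\sigma x_t$ vanish for $1-d\le t\le0$. By (\ref{elim}), this sequence is annihilated by $\Phi(\Lag)$ for $t\ge1$, so it vanishes identically. With $\kappa=\delta/\sigma$ we get
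\begin{equation}\label{inv}
x_t=-\one^\top z_t/\sigma,\qquad z_{t+1}=A(I-\kappa v_t\one^\top)z_t .
\end{equation}
Let $\Pi_m$ be the product of the matrices in (\ref{inv}) over $t=m-1,\ldots,0$. It suffices to find $m$ and an operator norm with $E\ln\|\Pi_m\|_*<0$. The ergodic theorem, applied to consecutive blocks of length $m$, then gives exponential decay. Incomplete blocks do not matter, because the norms of the matrices are integrable.

We use the operator norm induced by
\[
|z|_*^2=\sum_{\ell(\lambda)=1}|z_\lambda|^2+w_*^2\sum_{\ell(\lambda)\ge2}|z_\lambda|^2,
\]
with $w_*>0$ chosen below. Again $A_0$ is an isometry. Put $H_t=A_0^{-t}v_t\one^\top A_0^t$ and $\bar H=m^{-1}\sum_{t=0}^{m-1}H_t$. Then
\[
A_0^{-m}\Pi_m=(I+D_{m-1})\cdots(I+D_0),\qquad I+D_t=A_0^{-1}A(I-\kappa H_t).
\]
For any matrices $D_t$, with $s=\sum_t\|D_t\|_*$,
\[
\ln\Big\|\prod_t(I+D_t)\Big\|_*\le\Big\|I+\sum_tD_t\Big\|_*-1+2s^2 .
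\]
For $s\le1$ this follows by expanding the product and using $e^s-1-s\le s^2$. For $s>1$ the left side is at most $s\le2s^2-1$. Since $A_0^{-1}A=I+O(\delta^2)$ and $\|v_t\|\le C$, we obtain
\begin{equation}\label{lyap}
E\ln\|\Pi_m\|_*\le E\|I-\kappa m\bar H\|_*-1+O(\delta^2).
\end{equation}

The $(\lambda,\lambda'')$ entry of $H_t$ is $(\lambda''/\lambda)^tv_{\lambda,t}$. By (\ref{bounds}), for $0\le t<m$ the vector $v_t$ is within $\theta+O(\delta)$ in $L^2$ of $g+\beta\one+BA_0^tZ_0$. Averaging the geometric sequences gives
\[
\bar H={\rm diag}(g_\lambda+\beta)+Q+Q',\qquad Q_{\lambda\lambda''}=\sum_{\lambda':\,\lambda'\lambda''=\lambda}B_{\lambda\lambda'}Z_{\lambda',0},
\]
where $E\|Q'\|_*\le C_*(m^{-1}+\theta)+O(\delta)$. The constant $C_*$ depends only on $w_*$ and the objects in Lemma 2. By (\ref{tri}), $Q_{\lambda\lambda''}=0$ unless $\ell(\lambda'')=1$ and $\ell(\lambda)\ge2$. Hence $E\|Q\|_*\le Cw_*$.

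Choose $w_*$ with $Cw_*\le\beta/4$. Then choose $m$ and $\theta_0$ with $C_*(m^{-1}+\theta_0)\le\beta/4$. These choices do not involve $\sigma$, $T$ or $\delta$. As $g_\lambda\ge0$, for small $\delta$ the matrix $I-\kappa m\,{\rm diag}(g_\lambda+\beta)$ has norm at most $1-\kappa m\beta$. The right side of (\ref{lyap}) is therefore at most $-\kappa m\beta/2+O(\delta^2)$, which is negative for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorems 1 and 2]
Suppose first that $EX_0^2<\infty$, and fix $L$, $\eta$ and $n$. For the solution of (\ref{loop}), put $m_t=c_0+\one^\top A_0^{t-1}Z_1$, which is $\mathcal F_0$-measurable. By Lemmas 2--5, we can choose $\beta$ and then $\theta_1>0$ with the following property. For any fixed $\sigma$ and $T$ with $\theta\le\theta_1$, and all small $\delta$,
\begin{equation}\label{core}
Y\in\mathcal R_{d+T},\qquad d_n(m,X^{[L]})\le2\eta,\qquad\max_{1\le t\le n}E(Y_t-\sigma e_t-m_t)^2=O(\delta^2).
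\end{equation}
Take $T=d$, then $\sigma\le\eta$ with $\theta\le\theta_1$, and then $\delta$ small. This gives $d_n(Y,X^{[L]})\le4\eta$ with order $2d\le2\cdot3^J(n+3P)$. Since $J$ and $P$ do not depend on $n$, Lemma 1 proves Theorem 2. It also gives $\inf_{Y\in\mathcal R}d_n(X,Y)=0$ for every stationary $X$ with finite variance.

For an arbitrary stationary $X$, let $X^{(k)}$ be its truncation to $[-k,k]$, and choose $Y^{(k)}\in\mathcal R$ with $d_k(X^{(k)},Y^{(k)})\le1/k$. Since $nd_n^2\le kd_k^2$ for $n\le k$, Theorem 1(a) follows.

For Theorem 1(b), let $e'$ be a copy of $e$ independent of everything else, and let $\epsilon>0$. Translation is continuous in $L^1$, so we can fix $\sigma$ with ${\rm TV}_n(X,X+\sigma e')\le\epsilon$. Choose a truncation $X'$ with $P(X_t\ne X'_t\text{ for some }1\le t\le n)\le\epsilon$. Let $\omega(x)$ be the total variation distance between the laws of $\sigma e_1$ and $x+\sigma e_1$. Then $\omega\le1$, and $\omega(x)\to0$ as $x\to0$.

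Apply (\ref{core}) to $X'$, keeping this $\sigma$ and taking $T$ large enough that $\theta\le\theta_1$. Given $\mathcal F_0$ and $Y_1,\ldots,Y_{t-1}$, the variable $Y_t-\sigma e_t$ is known and $e_t$ has law $F$. Coupling one coordinate at a time gives
\[
{\rm TV}_n(Y,m+\sigma e')\le\sum_{t=1}^nE\omega(Y_t-\sigma e_t-m_t)\to0\qquad(\delta\to0).
\]
Under an optimal coupling of $m$ and $X'$, we also have ${\rm TV}_n(m+\sigma e',X'+\sigma e')\le\sum_{t=1}^nE\omega(m_t-X'_t)$. By Lemma 1 and (\ref{core}), this is at most $\epsilon$ if $L$ was chosen large and $\eta$ small. Hence ${\rm TV}_n(X,Y)\le4\epsilon$ for small $\delta$.
\end{proof}

The rest of the section is independent of the construction, and its symbols are reassigned. We write $X$, $Y$ and $e$ for the vectors of the first $n$ terms, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Mutual information is $\MI$ and relative entropy is ${\rm KL}$. We assume that $F$ has finite differential entropy, so that ${\rm KL}(F\,\|\,N(0,1))<\infty$. Constants $C$ now depend only on $F$.

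\begin{lemma}
Let $Y\in\mathcal B_p$ with $2p\le n$. Let $\Gamma=\Lambda\Lambda^\top$ be the Cholesky factorization of ${\rm Cov}(Y)$, and put $U=\Lambda^{-1}(Y-EY)$. Then
\begin{equation}\label{rep}
U=S+M(U)e,\qquad M(u)=M_0+\sum_{i=1}^nu_iM_i,\qquad\sum_{i=0}^n\|M_i\|^2\le Cn .
\end{equation}
The matrices $M_i$ are nonrandom, and row $t$ of $M_i$ vanishes for $i\ge t$. The vector $S-ES$ lies in a nonrandom subspace of dimension at most $2p$, and $E|S-ES|^2\le n$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ is nonsingular because $Y_t-\sigma e_t$ is $\mathcal F_{t-1}$-measurable. Write (\ref{model}) as
\[
Y_t-\sum_{i=1}^p\phi_iY_{t-i}=\mu+\sum_{s=t-p}^tw_{ts}e_s .
\]
Here $w_{tt}=\sigma$ and, by subdiagonality, $w_{ts}$ is affine in $Y_{t-p},\ldots,Y_s$ for $s<t$. Let $Y''$ solve the same autoregression with right side $\sum_{s>p}w_{ts}e_s$ and with $Y''_t=0$ for $t\le p$. Then $Y'=Y-Y''$ is $\mathcal F_p$-measurable. It satisfies $Y_t'-\sum_i\phi_iY'_{t-i}=\mu$ for $t>2p$, and so lies in a fixed affine subspace of dimension at most $2p$.

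Put $S=\Lambda^{-1}(Y'-EY)$. Since $\Lambda$ is lower triangular, $\Lambda^{-1}Y''=M(U)e$, where the $(t,s)$ entry of $M(u)$ is affine in $\{u_i:i<t,\ i\le s\}$ and vanishes for $s\le p$.

Column $s$ of $M(U)$ has the form $f_s+f_s'e_s$, with $f_s$ being $\mathcal F_{s-1}$-measurable and $f_s'$ nonrandom. Thus $E(U|\mathcal F_p)=S-ES$, and the later increments of the martingale $E(U|\mathcal F_s)$ are $f_se_s+f_s'(e_s^2-1)$. Since $F$ has a density, $c_F=\inf_{x^2+y^2=1}E\{xe_1+y(e_1^2-1)\}^2$ is positive. (It equals one if $Ee_1^4=\infty$.) Therefore
\[
n=E|U|^2\ge E|S-ES|^2+c_FE\|M(U)\|^2 .
\]
Finally, $E\|M(U)\|^2=\sum_{i=0}^n\|M_i\|^2$, because $EU=0$ and ${\rm Cov}(U)=I$.
\end{proof}

For a matrix $Q$ with $n$ columns, put $\Psi(Q)=\frac12\ln\det(I+Q^\top Q)$. We shall use
\begin{equation}\label{det}
\tfrac12\ln\det(I+Q^\top Q+R^\top R)\le\Psi(Q)+\tfrac12\|R\|^2,\qquad\Psi(Q+R)\le\Psi(Q)+\tfrac12\|R\|^2+\tfrac n2\ln2 .
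\end{equation}
The first inequality follows from the concavity of $\ln\det$. The second follows from the first and $(Q+R)^\top(Q+R)\le2Q^\top Q+2R^\top R$. Let $\xi\sim N(0,I_n)$ be independent of all other variables.

\begin{lemma}
Let $D,a>0$, and let $W$ be a random element.

(a) If $\tilde U$ is a function of $W$, then $\MI(U;U+\sqrt D\xi)\le\MI(U;W)+E|U-\tilde U|^2/(2D)$.

(b) Let a random vector $x$ lie in a subspace determined by $W$, of possibly random dimension $k$. Let $\hat x$ be obtained by rounding its coordinates, in an orthonormal basis determined by $W$, to the nearest integers. Then $|x-\hat x|^2\le k$ and
\[
\Ent(\hat x|W)\le(Ek)\ln(1+\sqrt{\pi a})+4E|x|^2/a .
\]

(c) The minimum of ${\rm KL}(\nu\,\|\,N(0,aI))+\frac12\int|Qx-y|^2\nu(dx)$ over probability laws $\nu$ is at least $\Psi(\sqrt aQ)$. If $y=Qx_0$, it is at most $\Psi(\sqrt aQ)+|x_0|^2/(2a)$.
\end{lemma}

\begin{proof}
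Normal laws maximize entropy for a given second moment, so $\MI(U;U+\sqrt D\xi\,|\,W)\le\frac n2\ln\{1+E|U-\tilde U|^2/(nD)\}$. The chain rule gives (a).

For (b), bound the entropy by the cross-entropy against the law on $\mathbb Z^k$ proportional to $e^{-|z|^2/a}$. Then use $\sum_{j\in\mathbb Z}e^{-j^2/a}\le1+\sqrt{\pi a}$ and $|\hat x|\le2|x|$.

By the Gibbs variational formula, the minimizer in (c) has density proportional to $e^{-|Qx-y|^2/2}$ with respect to $N(0,aI)$. The minimum is minus the logarithm of the normalizing integral, namely $\Psi(\sqrt aQ)+\frac12y^\top(I+aQQ^\top)^{-1}y$. Since $Q^\top(I+aQQ^\top)^{-1}Q\le I/a$, part (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Suppose that the conclusion fails. Then, along a sequence $n\to\infty$, there are $Y\in\mathcal B_p$ with $p=o(n)$ and couplings with $E|X-Y|^2=o(n)$. All limits in $n$ are taken along this sequence. Use (\ref{rep}) and write $M=M(U)$. Applying Lemma 7(b) to $S-ES$, with $a$ arbitrarily large, gives a discrete vector $\hat S$ with
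\[
\Ent(\hat S)=o(n),\qquad|S-\hat S|^2\le2p=o(n).
\]
Put $v={\rm Var}(X_0)$ and, for $D>0$,
\[
\iota(D)=\limsup\frac1n\MI(U;U+\sqrt D\xi),\qquad g(D)=\limsup\frac1nE\Psi(M/\sqrt D).
\]
We show in turn that $\iota$ is bounded, that $g=0$, and that $\iota=0$. The last statement will contradict $h(X)>0$.

\emph{Step 1: $\iota(D)\le h(X)$ for every $D$.}
Fix $\eta\in(0,1)$. Choose a finite-valued function $q$ such that $\hat X=(q(X_t))_{t=1}^n$ satisfies $E|\hat X-Y|^2\le\eta^2n$ for large $n$. Let $\Pi$ project onto the span of the eigenvectors of $\Gamma$ with eigenvalues at least $\eta$, and let $k$ be the number of remaining eigenvalues. Put $\tilde U=\Lambda^{-1}\Pi(\hat X-EY)$. Since $|\Lambda^{-1}x|^2=x^\top\Gamma^{-1}x$,
\[
E|U-\tilde U|^2=E|\Lambda^{-1}(I-\Pi)(Y-EY)|^2+E|\Lambda^{-1}\Pi(Y-\hat X)|^2\le k+\eta n .
\]

Let $v_0>0$ be the linear prediction error variance of $X$, so that $\det{\rm Cov}(X)\ge v_0^n$. Consider the variances of $X$ along an orthonormal eigenbasis of $\Gamma$. Their total is $nv$. For large $n$, the $k$ of them that belong to small eigenvalues have total at most $2k\eta+2E|X-Y|^2\le4\eta n$. Divide these $k$ variances by $\eta$ and apply the inequality of arithmetic and geometric means. With Hadamard's inequality this gives $v_0^n\le\eta^k(4+v)^n$, that is,
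\[
\frac kn\le\frac{\ln\{(4+v)/v_0\}}{\ln(1/\eta)} .
\]
Apply Lemma 7(a) with $W=\hat X$, use $\Ent(\hat X)\le nh(X)+o(n)$, and let $\eta\to0$.

\emph{Step 2: $g(D)=0$ for every $D$.}
Put $\hat U=U+\sqrt D\xi$ and $M'=\sum_{i=1}^n\xi_iM_i$. Then $M(\hat U)=M+\sqrt DM'$ and
\[
M(\hat U)e-(\hat U-\hat S)=\sqrt D(M'e-\xi)+\hat S-S .
\]
By the independence of $\xi$ and $e$, $E|M'e|^2=E\|M'\|^2\le Cn$. Condition on $(\hat U,\hat S)$ and apply Lemma 7(c) with $a=1$, $Q=M(\hat U)/\sqrt D$ and $y=(\hat U-\hat S)/\sqrt D$, taking for $\nu$ the conditional law of $e$. Taking expectations gives
\[
E\Psi\{M(\hat U)/\sqrt D\}\le n\,{\rm KL}(F\,\|\,N(0,1))+\MI(e;\hat U,\hat S)+Cn+o(n).
\]
Here $\MI(e;\hat U,\hat S)\le\MI(U;\hat U)+\Ent(\hat S)$. Step 1 and (\ref{det}) now give $g(D)\le h(X)+C$ for all $D>0$.

For $x\ge0$, the function $\ln(1+x/D)$ is convex in $\ln D$. Hence $g$ is a bounded convex function of $\ln D\in\mathbb R$, and so it is constant. Since $g(D)\le C/D$ by (\ref{rep}), the constant is zero.

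\emph{Step 3: $\iota(D)=0$ for every $D$.}
We construct a substitute for $e$ that carries little information and nearly determines $U$. For $x\in\mathbb R^n$, let $\mathcal J(x)$ be the matrix with columns $M_1x,\ldots,M_nx$. It is strictly lower triangular, and $M(u)x=M_0x+\mathcal J(x)u$. As a linear map from $\mathbb R^n$ to $\mathbb R^{n^2}$, $\mathcal J$ has squared Frobenius norm at most $Cn$.

Fix $a\ge1$ and $\tau\in(0,1)$, and define $Qx=(\tau^{-2}Mx,\ a^{-1}\mathcal J(x))$. Given $(U,e)$, draw $e'$ from the minimizer in Lemma 7(c) with $y=Qe$. The expected relative entropy of this conditional law with respect to $N(0,aI)$ is at least $\MI(U;e')$. By Lemma 7(c), (\ref{det}) and Step 2, for large $n$,
\begin{equation}\label{sub}
\MI(U;e')+\frac{E|M(e'-e)|^2}{2\tau^4}+\frac{E\|\mathcal J(e'-e)\|^2}{2a^2}\le E\Psi(\sqrt a\,\tau^{-2}M)+\frac{Cn}a\le\frac{2Cn}a .
\end{equation}
Put $J=I-\mathcal J(e')$. Then $\det J=1$. Since $E\|\mathcal J(e)\|^2\le Cn$, inequality (\ref{sub}) gives $E\|J\|^2\le Can$. By (\ref{rep}) and (\ref{sub}), for large $n$,
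\[
JU=\hat S+M_0e'+r,\qquad r=M(e-e')+S-\hat S,\qquad E|r|^2\le C\tau^4n .
\]

Now let $k$ be the number of singular values $s_i$ of $J$ below $\tau$, and let $\Pi$ project onto the span of the corresponding right singular vectors. We have
\[
1=\prod_is_i^2\le\tau^{2k}\prod_i(1+s_i^2)\le\tau^{2k}(1+\|J\|^2/n)^n .
\]
By Jensen's inequality, $Ek\le\epsilon n$, where $\epsilon=\ln(1+Ca)/\ln(\tau^{-2})$.

Let $\hat x$ be the rounding of $\Pi U$ from Lemma 7(b), in a basis determined by $e'$. Put
\[
W=(e',\hat S,\hat x),\qquad\tilde U=\hat x+(I-\Pi)J^{-1}(\hat S+M_0e').
\]
The operator norm of $(I-\Pi)J^{-1}$ is at most $1/\tau$, so $E|U-\tilde U|^2\le(\epsilon+C\tau^2)n$. Also $\MI(U;W)\le\MI(U;e')+\Ent(\hat S)+\Ent(\hat x|e')$. Lemma 7(a), Lemma 7(b) and (\ref{sub}) give
\[
\iota(D)\le\frac Ca+\epsilon\ln(1+\sqrt{\pi a})+\frac{\epsilon+C\tau^2}{2D}.
\]
Let $\tau\to0$, so that $\epsilon\to0$, and then let $a\to\infty$.

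\emph{Step 4: the contradiction.}
Choose a finite-valued $q$ for which $\{q(X_t)\}$ has entropy rate $h'>0$. Then $\Ent\{q(X_1),\ldots,q(X_n)\}\ge nh'$. The vector $X'=EY+\Lambda(U+\sqrt D\xi)=Y+\sqrt D\Lambda\xi$ satisfies $E|X'-X|^2\le\{Dv+o(1)\}n$.

Given $\eta>0$, choose compact subsets of the level sets of $q$ whose total probability under the law of $X_0$ exceeds $1-\eta$. Estimate $q(X_t)$ by the value of $q$ on the compact set nearest to $X_t'$. These sets are a positive distance apart. By Markov's inequality, the error probability averaged over $t$ is therefore at most $2\eta$ for small fixed $D$ and large $n$. If $\eta$ is small enough, Fano's inequality gives $\Ent\{q(X_1),\ldots,q(X_n)\,|\,X'\}\le nh'/2$. Hence
\[
\MI(U;U+\sqrt D\xi)\ge\MI(X;X')\ge nh'/2,
\]
which contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Let $\mathcal O$ be the set of finite-variance Bernoulli shifts for which the conclusion of Theorem 3 holds with some $c>0$. It is $d_\infty$-open by the triangle inequality.

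Every finite-variance Bernoulli shift is an $L^2$-limit, and hence a $d_\infty$-limit, of nonconstant finite-valued processes $X_t=f(\zeta_{t-q},\ldots,\zeta_{t+q})$. Such a process has $0<\Ent(X_0)/(2q+1)\le h(X)\le\Ent(X_0)$. In particular $X_0$ is not a function of its past, so $X$ is linearly nondeterministic. By Theorem 3, $\mathcal O$ is dense.

On $\mathcal O$ the lower bound for $p_n(X,\eta)$ holds for $\eta<c$, and the upper bound is Theorem 2. Finally, the $\zeta_t$ may always be taken normal, and polynomials in finitely many of them are dense in $L^2$. The nonempty open set $\mathcal O$ therefore contains such polynomial processes.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bera, A.K. and Higgins, M.L. (1997). ARCH and bilinearity as competing models for nonlinear dependence. \emph{J. Bus. Econom. Statist.} 15, 43--50.
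\item Bickel, P.J. and B\"uhlmann, P. (1996). What is a linear process? \emph{Proc. Natl. Acad. Sci. USA} 93, 12128--12131.
\item Bickel, P.J. and B\"uhlmann, P. (1997). Closure of linear processes. \emph{J. Theoret. Probab.} 10, 445--479.
\item Boyd, S. and Chua, L.O. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32, 1150--1161.
\item Brockett, R.W. (1976). Volterra series and geometric control theory. \emph{Automatica} 12, 167--176.
\item Chen, S. and Billings, S.A. (1989). Representations of non-linear systems: the NARMAX model. \emph{Int. J. Control} 49, 1013--1032.
\item Cover, T.M. and Thomas, J.A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Gonon, L. and Ortega, J.-P. (2020). Reservoir computing universality with stochastic inputs. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 31, 100--112.
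\item Granger, C.W.J. and Andersen, A.P. (1978). \emph{An Introduction to Bilinear Time Series Models}. Vandenhoeck and Ruprecht.
\item Gray, R.M., Neuhoff, D.L. and Shields, P.C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3, 315--328.
\item Grigoryeva, L. and Ortega, J.-P. (2018). Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. \emph{J. Mach. Learn. Res.} 19(24), 1--40.
\item It\^o, K. (1951). Multiple Wiener integral. \emph{J. Math. Soc. Japan} 3, 157--169.
\item Ling, S., Peng, L. and Zhu, F. (2015). Inference for a special bilinear time-series model. \emph{J. Time Ser. Anal.} 36, 61--66. arXiv:1405.3029.
\item Pham, D.T. and Tran, L.T. (1981). On the first-order bilinear time series model. \emph{J. Appl. Probab.} 18, 617--627.
\item Pinsker, M.S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day.
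\item Priestley, M.B. (1988). \emph{Non-linear and Non-stationary Time Series Analysis}. Academic Press.
\item Shields, P.C. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.
\item Sontag, E.D. (1979). Realization theory of discrete-time nonlinear systems: Part I. \emph{IEEE Trans. Circuits Syst.} 26, 342--356.
\item Subba Rao, T. (1981). On the theory of bilinear time series models. \emph{J. Roy. Statist. Soc. B} 43, 244--255.
\item Sussmann, H.J. (1976). Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In \emph{Mathematical Systems Theory}. Springer.
\item Terdik, G. (1999). \emph{Bilinear Stochastic Models and Related Problems of Nonlinear Time Series Analysis}. Springer.
\item Weiss, A.A. (1986). ARCH and bilinear time series models: comparison and combination. \emph{J. Bus. Econom. Statist.} 4, 59--70.
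\end{list}
\end{document}
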